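# Limits of Step-Size Schedules for Nonconvex Three Operator Splitting over Two Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three Operator Splitting (TOS) minimizes a loss over the intersection of two convex sets by projecting onto each set separately. Suppose that one set is bounded and the loss is differentiable but nonconvex. Yurtsever, Mangalick and Sra (2021) proved that a random iterate then has expected infeasibility and averaged stationarity gap of order $T^{-1/3}$ after $T$ iterations. We show that no deterministic step-size schedule improves this worst-case rate when the distribution of the returned index is also fixed in advance. For the uniform distribution, the lower bound already holds for concave quadratic or linear losses and two segments in the plane. If the distribution may depend on the run, the optimal rate of a fixed schedule is $\Theta(\sqrt{\log T/T})$. If the step-sizes may also depend on the run, it is $\Theta(T^{-1/2})$. Our hard instances depend on $T$ and, for fixed schedules, on the schedule.

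## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}\ f(x)\quad\text{subject to}\quad x\in\mathcal G\cap\mathcal H. \tag{1}$$

Here $f$ is a continuously differentiable loss that need not be convex. The sets $\mathcal G$ and $\mathcal H$ are closed and convex, and $\mathcal G$ is bounded. The TOS method of Davis and Yin (2017) uses one gradient and one projection onto each set per iteration.

Yurtsever, Mangalick and Sra (2021), hereafter YMS, gave a nonasymptotic guarantee for TOS on (1). Their Theorem 2 bounds two errors of a uniformly drawn iterate by $O(T^{-1/3})$, using a constant step-size of order $T^{-2/3}$.

There are two natural reasons to expect more. Their algorithm accepts any step-size sequence, and irregular sequences are known to accelerate gradient descent. Also, their proof does not use Lipschitz continuity of $\nabla f$, and they suggest that smoothness or the Kurdyka–Łojasiewicz (KL) property could give tighter guarantees.

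**Contributions.** We determine the best worst-case error of TOS, under the assumptions and error measures of YMS, in three regimes.

| Step-sizes | Distribution of the returned index | Optimal error |
|---|---|---|
| fixed in advance | fixed in advance | $\Theta(T^{-1/3})$ |
| fixed in advance | may depend on the run | $\Theta(\sqrt{\log T/T})$ |
| may depend on the run | may depend on the run | $\Theta(T^{-1/2})$ |

▷ In the first regime, guaranteeing a small gap $\epsilon$ and infeasibility $\omega$ takes $T=\Omega(\epsilon^{-1}\omega^{-2})$ iterations (Theorem 1). The schedule may depend on $T$, need not be monotone, and may contain arbitrarily long steps.

▷ For the uniform distribution and $\epsilon\ge T^{-1/2}$, the same bound holds on planar instances with polyhedral sets and concave quadratic or linear losses (Theorem 2). Smoothness and the KL property alone therefore cannot improve Theorem 2 of YMS.

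▷ In the second regime, a geometrically increasing schedule with a stopping rule attains $O(\sqrt{\log T/T})$. The logarithm is necessary for every schedule, even if the distribution is chosen with full knowledge of the instance (Theorem 3). A classical switching rule for the step-size removes it (Theorem 4).

The lower bounds concern the iterates of TOS, not arbitrary first-order methods. We leave open the fourth regime, with adaptive steps and a fixed distribution.

### 1.1 Related Works

Liu and Yin (2019) and Bian and Zhang (2021) analyze nonconvex TOS when two of the three terms are smooth. Atenas and Solodov (2026) prove that bounded iterates accumulate at stationary points under vanishing steps, for locally Lipschitz and Clarke regular terms. These assumptions exclude two indicator functions. Yurtsever, Gu and Sra (2021) study adaptive steps for (1) with a convex loss. We know of no earlier lower bound for nonconvex TOS that covers arbitrary schedules.

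For smooth convex minimization, Altschuler and Parrilo (2023) accelerate gradient descent through the schedule alone. Ma and Chen (2026) and Tsai et al. (2026) prove limits on such acceleration. Our obstruction is different, since it comes from the interaction of the two projections.

Online learning with long-term constraints has upper bounds on the same curve $\epsilon\omega^2T\approx1$ (Jenatton et al., 2016; Yuan and Lamperski, 2018). Sinha and Vaze (2024) pass below this curve with an adaptive method.

We borrow several ideas. With zero steps, TOS is the Douglas–Rachford method, which acts on two lines as a damped rotation (Bauschke et al., 2014). Davis and Yin (2016) use this fact to construct slow examples. Fitting a function to prescribed oracle answers is standard (Nemirovski and Yudin, 1983). The proof of Theorem 2 uses a form of persistent excitation from adaptive control (Morgan and Narendra, 1977). Theorem 4 transfers to TOS the switching rule of Polyak (1967) and the averaging over productive steps used in accuracy certificates (Nemirovski et al., 2010). We include it to complete the comparison.

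**Notation.** Norms are Euclidean, and $\operatorname{proj}$ and $\operatorname{dist}$ denote projection and distance. We set $\gamma_t=0$ for $t\notin\{1,\dots,T\}$. The *mass* of a set of indices is the sum of its step-sizes, and $\Gamma[r,t)=\sum_{r\le j<t}\gamma_j$. To *retain the first $A$ units of mass* of an interval means to keep its steps from left to right until their sum reaches $A$, truncating the last one kept and setting the others to zero. If the mass is below $A$, everything is kept. Retaining the last $A$ units is defined symmetrically.

## 2 Basic Setup: Errors and Hard Instances

> **Algorithm 1 (TOS).** Given $y_1\in\mathcal G$, for $t=1,\dots,T$ take $\gamma_t\ge0$ and compute
>
> $$z_t=\operatorname{proj}_{\mathcal G}(y_t),\qquad x_t=\operatorname{proj}_{\mathcal H}\big(2z_t-y_t-\gamma_t\nabla f(z_t)\big),\qquad y_{t+1}=y_t-z_t+x_t.$$
>
> Return $z_\tau$, where $\tau$ has distribution $w=(w_1,\dots,w_T)$.

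**Definition 1 (Instance).** Fix $D,G_f>0$. An instance is a feasible problem (1), in any dimension, together with a point $y_1\in\mathcal G$. We require $\operatorname{diam}\mathcal G\le D$ and $\|\nabla f\|\le G_f$ on $\mathcal G$.

**Definition 2 (Errors).** The errors of a run are

$$\mathrm{infeas}=\frac1D\sum_tw_t\operatorname{dist}(z_t,\mathcal H),\qquad \mathrm{gap}=\frac1{G_fD}\max_{x\in\mathcal G\cap\mathcal H}\sum_tw_t\langle\nabla f(z_t),z_t-x\rangle,$$

and $\mathrm{err}=\max\{\mathrm{infeas},\mathrm{gap}\}$.

In this notation, Theorem 2 of YMS gives $\mathrm{err}\le4T^{-1/3}$ for uniform $w$ and $\gamma_t=D/(2G_fT^{2/3})$.

**Definition 3 (Schedule).** A *schedule* is a deterministic sequence $\gamma_1,\dots,\gamma_T\ge0$ that depends only on $T$, $D$ and $G_f$. A distribution $w$ is *fixed* if it depends only on the same data.

Rescaling $x$ and $f$ maps runs of TOS to runs of TOS and preserves the errors. It therefore suffices to prove each result for one pair $(D,G_f)$.

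All our hard instances are built from the following object.

**Definition 4 (Component).** Let $K$ be the unit interval $[-1,1]$ or the unit disk. The component with angle $\theta\in[0,\pi/2)$ is the pair of sets

$$\mathcal G=K\times\{0\},\qquad\mathcal H=\{(u\cos\theta,u\sin\theta):u\in K\}.$$

**Observation 1.** *On a component, write $y_t=(p_t,q_t)$ and suppose that $\nabla f(z_t)=(-b_t,0)$. Then $z_t=(p_t,0)$, $\operatorname{dist}(z_t,\mathcal H)=|p_t|\sin\theta$, and*

$$u_t=\operatorname{proj}_K\big((p_t+\gamma_tb_t)\cos\theta-q_t\sin\theta\big),\qquad p_{t+1}=u_t\cos\theta,\qquad q_{t+1}=q_t+u_t\sin\theta. \tag{2}$$

*Call the step clipped if the argument of $\operatorname{proj}_K$ lies outside $K$. An unclipped step is*

$$\begin{pmatrix}p_{t+1}\\q_{t+1}\end{pmatrix}=\cos\theta\begin{pmatrix}\cos\theta&-\sin\theta\\\sin\theta&\cos\theta\end{pmatrix}\begin{pmatrix}p_t+\gamma_tb_t\\q_t\end{pmatrix}. \tag{3}$$

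*Proof.* By induction $p_t\in K$, so $z_t=(p_t,0)$. Projecting $(p_t+\gamma_tb_t,-q_t)$ onto $\mathcal H$ gives $x_t=(u_t\cos\theta,u_t\sin\theta)$. The remaining claims follow by substitution. ∎

We call $b_t$ the *force*. For $\theta=0$ we may drop the coordinate $q$, and (2) is projected gradient descent on $K$. On a product of components, the projections act on each factor separately.

## 3 TOS with a Fixed Output Distribution

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Suppose that a schedule and a fixed distribution guarantee $\mathrm{gap}\le\epsilon$ and $\mathrm{infeas}\le\omega$ on every instance, where $0<\epsilon\le c$. Then*

$$\epsilon\,\omega^2\,T\ge c.$$

*Instances with $f\in C^\infty$, dimension at most $9$, and $y_1\in\mathcal G\cap\mathcal H$ suffice.*

*Proof sketch.* By starting close to the top of a concave parabola, we can make the iterates descend at any prescribed time. A small gap therefore requires that most of the output weight lies on indices preceded by constant mass within $O(\epsilon T)$ iterations. In a second instance, we use this mass to drive the rotation (3). At an angle of order $(\epsilon T)^{-1/2}$, the damping is too weak to stop it, and the infeasibility is proportional to the angle. See Appendix C. ∎

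Taking $\epsilon=\omega$ gives the first row of the table.

**Corollary 1.** *For every schedule and every fixed distribution, the worst-case error is $\Omega(T^{-1/3})$, with an absolute implied constant.*

**Remark 1.**

1. The trade-off is tight for all $T^{-1/2}\le\epsilon\le c$. A constant step with uniform $w$ achieves $\mathrm{gap}\le\epsilon$ and $\mathrm{infeas}^2\le10/(\epsilon T)$; see Appendix A.
2. Fixed distributions include the last iterate, a uniform draw from a suffix, and weights proportional to the schedule.
3. Exact gradients are a special case of stochastic gradients. Thus no schedule or choice of batch sizes improves the order of the iteration bound in Theorem 4 of YMS.

### 3.1 Extension to Quadratic Losses

The second instance above has a bounded gradient, but its Hessian can be very large. For the uniform distribution used by YMS, much simpler instances suffice.

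Let $D=2$ and $G_f=1$. Let $\mathcal Q$ be the family of instances in $\mathbb R^2$ that consist of one component with $K=[-1,1]$, any $y_1\in\mathcal G$, and one of the losses

$$f(p,q)=-\tfrac\rho2p^2\quad(0<\rho\le1),\qquad f(p,q)=-p.$$

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Suppose that a schedule with uniform $w$ guarantees $\mathrm{gap}\le\epsilon$ and $\mathrm{infeas}\le\omega$ on $\mathcal Q$, where $T^{-1/2}\le\epsilon\le c$. Then $\epsilon\omega^2T\ge c$. In particular, for all large $T$, every schedule has $\mathrm{err}\ge(c/(2T))^{1/3}$ on some instance in $\mathcal Q$.*

*Proof sketch.* The force is now $\rho p_t$, so we cannot choose it at each iteration. A step taken when $p_t\approx0$ may add almost nothing to $\|y_t\|$, and a schedule could try to place all its steps at such times.

We choose $\rho$ so that many stretches of almost free rotation are preceded and followed by substantial mass. For a typical angle, the steps on the two sides of such a stretch cannot all occur at $p_t\approx0$, whatever the incoming state is. The resulting growth outweighs the damping. See Appendix D. ∎

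**Remark 2.** The losses in $\mathcal Q$ have $1$-Lipschitz gradients. The instances are semialgebraic, so they satisfy the KL property. The hard angle shrinks with $T$, so Theorem 2 is compatible with fast local convergence on a fixed instance, as observed by YMS.

## 4 TOS with an Adaptive Output Distribution

We now let $w$ depend on the run. The output is still one of $z_1,\dots,z_T$. Write $d_t=\|x_t-z_t\|$.

**Theorem 3.** *Let $T\ge16$.*

*(i) Set $a=T^{1/(2T)}-1$ and $\gamma_t=(D/G_f)\,a(1+a)^{t-1}$. Let $\sigma$ be the first $t$ with $\sum_{j\le t}d_j^2\ge10D^2$, or $\sigma=T$ if there is none. Let $w_t$ be proportional to $\gamma_t$ for $t\le\sigma$ and zero afterwards. Then, on every instance,*

$$\mathrm{err}\le10\sqrt{\log T/T}.$$

*(ii) For every schedule there is an instance in $\mathbb R^{11}$, with $f\in C^\infty$ and $y_1\in\mathcal G\cap\mathcal H$, on which every distribution $w$ has*

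$$\mathrm{err}\ge c\sqrt{\log T/T}.$$

*Here $c>0$ is an absolute constant.*

*Proof sketch.* For (i), the squared residuals enter the gap bound with a negative sign. Once their sum is large, we can stop. Geometric growth ensures that, at the stopping time, each iterate has weight $O(\log T/T)$.

For (ii), we make an iterate infeasible whenever enough mass precedes it within a given window. At the other iterates we create a positive gap, which uses up a bounded resource. There are logarithmically many window lengths to choose from, and a telescoping argument shows that one of them uses little of this resource. See Appendix E. ∎

**Theorem 4.** *Let $T\ge4$.*

*(i) Set $\gamma_t=2D/(G_f\sqrt T)$ if $t\ge2$ and $d_{t-1}\le2D/\sqrt T$, and $\gamma_t=0$ otherwise. On every instance some step is nonzero, and the uniform distribution on $\{t:\gamma_t>0\}$ gives $\mathrm{err}\le7/\sqrt T$.*

*(ii) There is an instance in $\mathbb R^4$ on which all step-sizes and all distributions give $\mathrm{err}\ge c/\sqrt T$, for an absolute constant $c>0$.*

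The proof is in Appendix E.

## 5 Conclusions

The constant step-size of YMS is optimal in order among all schedules for their output rule, even on planar quadratic problems. Their rate can be improved by using information from the run. Choosing the output adaptively gives a polynomial gain, and choosing the steps adaptively as well gains a further factor of order $\sqrt{\log T}$.

Three questions remain open.

*(i)* What is the optimal rate with adaptive steps and a uniform output?

*(ii)* Our instances are tailored to a deterministic schedule. Can a random schedule do better in expectation?

*(iii)* Do Theorem 1 for nonuniform $w$ and Theorem 3(ii) remain true under a uniform bound on the Lipschitz constant of $\nabla f$?

## Appendix A: Preliminaries

In this appendix $D=G_f=1$. Put $S_s=\sum_{t\le s}d_t^2$ and $\Gamma_s=\sum_{t\le s}\gamma_t$. Note that $\operatorname{dist}(z_t,\mathcal H)\le d_t$. Inequality (4) below is the basic estimate of YMS, written for variable steps.

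**Lemma 1.** *For any nonnegative steps, any $s\le T$ and any $x\in\mathcal G\cap\mathcal H$,*

$$2\sum_{t\le s}\gamma_t\langle\nabla f(z_t),z_t-x\rangle\le1-S_s+2\sum_{t\le s}\gamma_td_t, \tag{4}$$

$$S_s\le2+4\Gamma_s+4\sum_{t\le s}\gamma_t^2. \tag{5}$$

*Moreover,*

$$d_1\le1+\gamma_1,\qquad d_{t+1}\le d_t+\gamma_t+\gamma_{t+1}. \tag{6}$$

*Proof.* The two projections satisfy

$$\langle y_t-z_t,x-z_t\rangle\le0,\qquad\langle2z_t-y_t-\gamma_t\nabla f(z_t)-x_t,\,x-x_t\rangle\le0.$$

Adding these inequalities gives

$$2\gamma_t\langle\nabla f(z_t),x_t-x\rangle\le2\langle y_{t+1}-x,y_t-y_{t+1}\rangle=\|y_t-x\|^2-\|y_{t+1}-x\|^2-d_t^2.$$

Replacing $x_t$ by $z_t$ on the left costs at most $2\gamma_td_t$. Summation proves (4). The left side of (4) is at least $-2\Gamma_s$, and $2\gamma_td_t\le d_t^2/2+2\gamma_t^2$. This proves (5).

The Douglas–Rachford map $R(y)=y-\operatorname{proj}_{\mathcal G}y+\operatorname{proj}_{\mathcal H}(2\operatorname{proj}_{\mathcal G}y-y)$ is nonexpansive, being the average of the identity and a composition of two reflections. We have $\|y_{t+1}-R(y_t)\|\le\gamma_t$, $d_t=\|y_{t+1}-y_t\|$, and $\|R(y_1)-y_1\|=\operatorname{dist}(y_1,\mathcal H)\le1$. These facts give (6). ∎

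To verify the first item of Remark 1, take $\gamma_t=\gamma=1/(\epsilon T)$ with $T^{-1/2}\le\epsilon\le1$. Since $2\gamma d_t-d_t^2\le\gamma^2$, (4) gives $\mathrm{gap}\le1/(2\gamma T)+\gamma/2\le\epsilon$. By (5), $\mathrm{infeas}^2\le S_T/T\le10/(\epsilon T)$.

## Appendix B: The Key Lemmas

In the lower bounds we take $(D,G_f)=(4,6)$, except in Theorem 2, where the pair is $(2,1)$. In these proofs we omit the factors $1/D$ and $1/(G_fD)$ from the errors. This changes only absolute constants. A schedule is fixed throughout.

**Lemma 2 (Timed descent).** *Let $1\le r\le t\le T$ and $\Gamma[r,t)\le1$. There is an instance in $\mathcal Q$, with $y_1$ feasible, on which every $w$ has $\mathrm{gap}\ge\frac16\sum_{j=r}^tw_j$.*

*Proof.* Take $\theta=0$, $f=-p^2/2$ and $p_1=\frac14\prod_{j<r}(1+\gamma_j)^{-1}$. Then $p_{j+1}=\min\{1,(1+\gamma_j)p_j\}$. Hence $p_r=1/4$, and $p_j\in[1/4,e/4]$ for $r\le j\le t$. At $x=(1,0)$,

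$$\langle\nabla f(z_j),z_j-x\rangle=p_j(1-p_j).$$

This is nonnegative for all $j$, and at least $3/16$ for $r\le j\le t$. ∎

Given an integer $m\ge1$ and $A>0$, call an index $t$ *covered* if $\Gamma[t-m,t)\ge A$.

**Lemma 3 (Resonant forcing).** *Let $A\le1/40$ and $\theta=1/(2\sqrt m)$. Consider the product of two disk components with angles $\theta$ and $2\theta$, started at zero. There are forces with $|b_t|\le1$ in each component such that:*

*(i) $|p_t|\le20A$ in each component, for all $t$;*

*(ii) $\operatorname{dist}(z_t,\mathcal H)\ge A/(25\sqrt m)$ for every covered $t$.*

*Proof.* Divide $\mathbb Z$ into consecutive intervals of length $m$. In each interval, let $\kappa'$ retain the first $A$ units of mass and let $\kappa''$ retain the last $A$ units. Put $\kappa_j=\max\{\kappa_j',\kappa_j''\}\le\gamma_j$. The sum of $\kappa$ over each interval is at most $2A$. A window $[t-m,t)$ consists of a suffix of one interval and a prefix of the next. Therefore

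$$\sum_{t-m\le j<t}\kappa_j\ge A\quad\text{for covered }t. \tag{7}$$

Identify $\mathbb R^2$ with $\mathbb C$. In the component with angle $\vartheta\in\{\theta,2\theta\}$, choose $b_j$ so that $\gamma_jb_j=\kappa_je^{\mathrm ij\vartheta}$, with $b_j=0$ if $\gamma_j=0$. The unclipped recursion (3) has the solution

$$p_t=\sum_{j<t}\kappa_je^{\mathrm ij\vartheta}(\cos\vartheta)^{t-j}\cos\big((t-j)\vartheta\big). \tag{8}$$

From $1-\vartheta^2/2\le\cos\vartheta\le e^{-\vartheta^2/2}$ we get

$$1/2\le(\cos\vartheta)^m\le e^{-1/8}. \tag{9}$$

Summing (8) interval by interval gives $|p_t|\le2A\big(1+\sum_{l\ge0}e^{-l/8}\big)\le20A$. The argument of $\operatorname{proj}_K$ in (2) then has modulus $|p_{t+1}|/\cos\vartheta\le40A\le1$. By induction no step is clipped, so (8) is the actual trajectory. This proves (i).

Next, (8) and (9) give

$$|p_t|\ge\operatorname{Re}(e^{-\mathrm it\vartheta}p_t)\ge\frac12\sum_{t-m\le j<t}\kappa_j\cos^2\big((t-j)\vartheta\big).$$

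For every $\alpha$,

$$\cos^2\alpha+\cos^22\alpha\ge7/16, \tag{10}$$

because $u+(2u-1)^2\ge7/16$. By (7), at a covered index one of the two components has $|p_t|\ge7A/64$. Since $\sin\vartheta\ge0.45/\sqrt m$, (ii) follows. ∎

**Lemma 4 (Realization).** *Run TOS on a product of at most three components, using prescribed forces of norm at most $1$ in each. Append a component with $K=[-1,1]$ and angle $0$, called the clock. Start it at $0$ and give it the constant force $\delta=1/(1+\sum_t\gamma_t)$.*

*There is $f\in C^\infty$ with $\|\nabla f\|\le6$ whose TOS trajectory is this run. At each visited point, $\nabla f$ is the gradient prescribed at the last visit to that point.*

*Proof.* The clock coordinate of $z_t$ is $\delta\Gamma[1,t)$. Thus $z_t=z_{t'}$ with $t<t'$ implies $\gamma_t=0$. Using the gradient from the last visit at all earlier visits therefore leaves the trajectory unchanged.

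Let $g_z$ be this gradient at a visited point $z$, so $\|g_z\|\le2$. Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[1,\infty)$, and has $|\chi'|\le2$. Set

$$f(x)=\sum_z\langle g_z,x-z\rangle\,\chi(\|x-z\|/r),$$

where $r>0$ is small enough to make the supports disjoint. Then $\nabla f(z)=g_z$ and $\|\nabla f\|\le3\max_z\|g_z\|\le6$. ∎

## Appendix C: Proof of Theorem 1

Assume $\epsilon\le1/24$. By Lemma 2, every interval $[r,t]$ with $\Gamma[r,t)\le1$ has weight at most $6\epsilon$. Applying this to single indices gives $\epsilon T\ge1/6$.

Set $A=1/40$ and $m=\lceil24\epsilon T\rceil\le30\epsilon T$. Divide $\{1,\dots,T\}$ into $\lceil T/m\rceil\le1/(12\epsilon)$ intervals of length at most $m$.

If one of these intervals contains uncovered indices, let $t$ be the last of them and put $r=\max\{1,t-m\}$. All of them lie in $[r,t]$, and $\Gamma[r,t)<A$. Their weight is thus at most $6\epsilon$. It follows that the covered indices have total weight at least $1/2$.

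Lemmas 3 and 4 now give an instance in $\mathbb R^9$, with $y_1=0$ feasible, on which

$$\omega\ge\mathrm{infeas}\ge\frac1{2000\sqrt m}\ge\frac1{2000\sqrt{30\epsilon T}}.\qquad∎$$

## Appendix D: Proof of Theorem 2

Set

$$\eta=10^{-3},\qquad M=10^9,\qquad N=\lceil\sqrt{6\epsilon T}\rceil,\qquad\ell=MN.$$

Divide the indices into consecutive *cells* of length $\ell$, and group the cells into *epochs* of $N$ cells. Let $B=\lfloor T/(N\ell)\rfloor$ be the number of complete epochs. We ignore an incomplete final epoch.

The lower bound on $\epsilon$ gives $N\ge T^{1/4}$. By taking $c$ small, we may assume that $N$ and $B$ exceed any given absolute constant. In particular, $T\le2BN\ell$.

Since $\ell=O(\sqrt{\epsilon T})$, it suffices to prove $\omega=\Omega(1/\ell)$. We may therefore assume $\omega\le1/(64\ell)$.

**Step 1: Two restrictions on the schedule.** An epoch has more than $6\epsilon T$ indices. By Lemma 2, every epoch has mass greater than $1$.

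Next take $\theta=\pi/4$, $f=-p$ and $y_1=0$. In (2) we have $|p_t|\le1$ and $|q_t|\le T$. A step with $\gamma_t\ge4T$ thus gives $u_t=1$ and, if $t<T$, $\operatorname{dist}(z_{t+1},\mathcal H)=1/2$. The number of such steps is at most

$$2\omega T+1\le BN/8.$$

Consequently, in at least $B/2$ epochs, at most $N/4$ cells contain such a step.

**Step 2: Choice of curvature.** In one of these epochs, let $\mu$ be the $\lceil N/2\rceil$-th smallest cell mass. Then $\mu\le4T\ell\le4T^2$. The mass of the epoch is at least

$$V=\max\{1,N\mu/2\},\qquad\text{and}\qquad 1\le V\le2NT^2\le N^{10}.$$

There is $j\in\{0,\dots,19\}$ such that at least $B/40$ of these epochs have $V\in[N^{j/2},N^{(j+1)/2}]$. Call them *selected*, and put

$$\rho=N^{-j/2},\qquad a_t=\rho\gamma_t.$$

Call a cell *quiet* if the sum of $a_t$ over it is at most $2/\sqrt N$. In a selected epoch, $\sum a_t\ge\rho V\ge1$ and $\rho\mu\le2\rho V/N\le2/\sqrt N$. Hence at least $N/2$ of its cells are quiet.

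**Step 3: Choice of angle.** Group the selected epochs, in time order, into at least $B/150$ consecutive triples. For each triple, let $J$ be the smallest interval of indices containing its three epochs. These intervals are disjoint.

Fix a quiet cell in the middle epoch of each triple. For the sequence $(a_t)$, let $\kappa^-$ retain the last unit of mass before this cell, and let $\kappa^+$ retain the first unit after it. Both are probability vectors supported in $J$. Define

$$X_J(\theta)=\sum_{i,j}\kappa_i^-\kappa_j^+\sin^2\big((j-i)\theta\big)\in[0,1].$$

Every lag $j-i$ that contributes is at least $\ell$. For $\theta$ uniform on $[2/\ell,4/\ell]$, integration gives $|\mathbb E\cos(2(j-i)\theta)|\le1/2$. Thus $\mathbb EX_J\ge1/4$.

Fix $\theta$ in this range such that the average of $X_J(\theta)$ over the triples is at least $1/4$. Then at least $B/1200$ triples have $X_J\ge1/8$. From now on, we run TOS with this angle, $f=-\rho p^2/2$ and $y_1=(1,0)$.

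**Step 4: The damping is small in total.** Put $r_t=\|y_t\|$ and $\Lambda_t=\log\min\{1,r_t\}$. By (3), an unclipped step satisfies

$$r_{t+1}^2=\cos^2\theta\,\big((1+a_t)^2p_t^2+q_t^2\big). \tag{11}$$

A clipped step has $r_{t+1}\ge|p_{t+1}|=\cos\theta$. In both cases $r_{t+1}>0$ and

$$\Lambda_{t+1}\ge\Lambda_t+\log\cos\theta\ge\Lambda_t-\theta^2.$$

Since $\Lambda_{T+1}\le0=\Lambda_1$, the total increase of $\Lambda$ is at most its total decrease. Its total variation is therefore at most $2\theta^2T$. Define

$$\operatorname{cost}(J)=\sum_{t\in J}\big(|\Lambda_{t+1}-\Lambda_t|+\theta^2\big).$$

The costs sum to at most $3\theta^2T\le96B/M$. Hence at most $B/2400$ triples have cost above $\eta$. At least $B/2400$ triples thus satisfy both $X_J\ge1/8$ and $\operatorname{cost}(J)\le\eta$. Call them *good*.

**Step 5: On a good triple, $r_t\ge1/2$ for all $t\in J$.** Suppose not. The cost bound gives $r_t\le e^\eta/2<\cos\theta$ on $J$ and at the index following $J$. So no step in $J$ is clipped, and $\Lambda_t=\log r_t$ at these indices.

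Write $y_t=r_t(-\sin\psi_t,\cos\psi_t)$ and $e_t=(2a_t+a_t^2)\sin^2\psi_t$. By (11), $\sum_{t\in J}\log(1+e_t)\le2\eta$. Therefore

$$\sum_{t\in J}e_t\le e^{2\eta}-1\le4\eta,\qquad\sum_{t\in J}a_t\sin^2\psi_t\le2\eta. \tag{12}$$

Let $\Delta_t\in(-\pi/2,\pi/2)$ be the angle from $(p_t,q_t)$ to $((1+a_t)p_t,q_t)$. By (3), we may choose the phases so that $\psi_{t+1}=\psi_t+\Delta_t+\theta$. Also,

$$|\Delta_t|\le|\tan\Delta_t|=\frac{a_t|p_tq_t|}{r_t^2+a_tp_t^2}\le a_t|\sin\psi_t|.$$

Let $i_0$ be the first index in the support of $\kappa^-$, and let $j_0$ be the last index in the support of $\kappa^+$. By construction, $\sum_{i_0<t<j_0}a_t\le2+2/\sqrt N\le3$. We bound $|\Delta_{i_0}|$ by $\sqrt{e_{i_0}}$, and the other terms by Cauchy–Schwarz and (12):

$$\sum_{i_0\le t<j_0}|\Delta_t|\le2\sqrt\eta+\sqrt{6\eta}\le5\sqrt\eta.$$

For $i$ and $j$ in the two supports, it follows that

$$|\sin((j-i)\theta)|\le|\sin\psi_i|+|\sin\psi_j|+5\sqrt\eta.$$

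Square this and average with weights $\kappa_i^-\kappa_j^+$. Since $\kappa_t^-+\kappa_t^+\le a_t$, (12) gives $X_J\le3(2\eta+25\eta)<1/8$. This is a contradiction.

**Step 6: A quiet cell $I$ on which $r_t\ge1/2$ has $\sum_{t\in I}|p_t|\ge\ell/1000$.** Suppose not. Some $t_0$ in the first half of $I$ then has $|p_{t_0}|\le0.002$, and so $|q_{t_0}|\ge0.49$. The recursion is invariant under $y\mapsto-y$, so assume $q_{t_0}>0$.

By (2), $q_{t+1}-q_t=p_{t+1}\tan\theta$, and $\tan\theta\le5/\ell$. Hence $q_t\ge0.48$ throughout $I$.

We also have $\sin\theta\cos\theta\ge1.8/\ell$, $|p_t|\le1$, and $|(1+a_t)\cos^2\theta-1|\le a_t+\theta^2$. Thus (2) gives, whether or not the step is clipped,

$$p_{t+1}\le\max\{-\cos\theta,\ p_t+a_t+\theta^2-0.8/\ell\}\qquad(t\in I).$$

Since $\sum_{t\in I}(a_t+\theta^2)\le2/\sqrt N+16/\ell\le0.01$, iterating this inequality yields

$$p_t\le\max\{-\cos\theta,\ 0.002-0.8(t-t_0)/\ell\}+0.01\qquad(t\in I,\ t\ge t_0).$$

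So $p_t\le-0.1$ on the last quarter of $I$. Then $\sum_{t\in I}|p_t|\ge\ell/40$, a contradiction.

**Step 7: Conclusion.** Each good triple contains at least $N/2$ quiet cells. Steps 5 and 6, together with Observation 1, give

$$\omega\ge\frac{\sin\theta}T\cdot\frac B{2400}\cdot\frac N2\cdot\frac\ell{1000}\ge\frac{10^{-7}}\ell.$$

This proves the trade-off. For the last assertion of the theorem, the choice $\epsilon=\omega=(c/(2T))^{1/3}$ lies in the permitted range for large $T$ and violates the trade-off. ∎

## Appendix E: Proof of Theorem 3 and Theorem 4

**Proof of Theorem 3(i).** Take $D=G_f=1$. We have

$$a\le\frac{\log T}T,\qquad\Gamma_t=(1+a)^t-1,\qquad\Gamma_T=\sqrt T-1,\qquad\gamma_t=a(1+\Gamma_{t-1})\le1.$$

If $\Gamma_s<1$, then (5) gives $S_s<10$. Since also $\Gamma_T\ge1$, we always have $\Gamma_\sigma\ge1$. Hence $w_t=\gamma_t/\Gamma_\sigma\le2a$ for $t\le\sigma$.

By (6) and the definition of $\sigma$, $S_\sigma\le10+(\sqrt{10}+2)^2<37$. Therefore

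$$\mathrm{infeas}\le\sum_tw_td_t\le\Big(\sum_tw_td_t^2\Big)^{1/2}\le\sqrt{74a}\le9\sqrt{\log T/T}.$$

By (4), $\mathrm{gap}\le(1-S_\sigma)/(2\Gamma_\sigma)+\sum_tw_td_t$. The first term is negative if $S_\sigma\ge10$. Otherwise $\sigma=T$, and the term is at most $1/\sqrt T$. ∎

The lower bound uses the following lemma.

**Lemma 5 (Choice of scale).** *Let $\beta>0$, and let $L\ge1$ be an integer with $4^L\le T$. There is $k\in\{0,\dots,L-1\}$ with the following property. For $A=2^k\beta$ and $m=2\cdot4^k$, the set $U$ of uncovered indices satisfies*

$$A\sum_{t\in U}\min\{\gamma_t,A\}\le32\beta^2T/L.$$

*Proof.* For $s\in\mathbb Z$ and $0\le k\le L$, define

$$h_k(s)=\min\Big\{2,\frac{\Gamma[s-4^k,s)}{2^k\beta}\Big\},\qquad\Phi_k=\sum_sh_k(s).$$

Then $0\le\Phi_k\le2(T+4^k)\le4T$. Fix $k<L$ with $\Phi_{k+1}-\Phi_k\le4T/L$.

Let $\Sigma(s)=\sum_{i=0}^3h_k(s-i4^k)\in[0,8]$. Since $h_{k+1}(s)\ge\min\{2,\Sigma(s)/2\}$,

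$$h_{k+1}(s)-\Sigma(s)/4\ge\min\{\Sigma(s)/4,\ 2-\Sigma(s)/4\}\ge0.$$

If $h_k(s-4^k)<1$, then $\Sigma(s)\le7$, and this minimum is at least $h_k(s)/8$. Summing over $s$ gives

$$\sum_{s:\,h_k(s-4^k)<1}h_k(s)\le8(\Phi_{k+1}-\Phi_k)\le32T/L. \tag{13}$$

Suppose that the window $W_s=[s-4^k,s)$ meets $U$, and let $t$ be the last element of $U\cap W_s$. The interval $[t-m,t)$ has mass less than $A$. It contains the preceding window $W_{s-4^k}$, so $h_k(s-4^k)<1$. It also contains every other element of $U\cap W_s$. Hence

$$\sum_{j\in U\cap W_s}\min\{\gamma_j,A\}\le\min\{2A,\Gamma[s-4^k,s)\}=Ah_k(s).$$

Each index belongs to $4^k$ windows. Summing over the windows that meet $U$, and using (13) and $A^2/4^k=\beta^2$, proves the lemma. ∎

**Proof of Theorem 3(ii).** Apply Lemma 5 with $L=\lfloor\log_{16}T\rfloor$ and $\beta=10^{-3}\sqrt{L/T}$. Since $2^k\le T^{1/4}$ and $L\le\sqrt T$, we obtain $\beta\le A\le10^{-3}$ and

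$$A\sum_{t\in U}\min\{\gamma_t,A\}\le32\cdot10^{-6}. \tag{14}$$

Take the two components of Lemma 3 for these $m$ and $A$. Add a disk component with angle $0$, whose iterate $v_t$ starts on the unit circle. In this component, prescribe the gradient $g_t=0$ at covered indices. For $t\in U$, prescribe a unit vector $g_t$ with $\langle g_t,v_t\rangle=80A$. Such a vector exists whenever $\|v_t\|\ge1/2$.

For $t\in U$ we then have

$$\|v_{t+1}\|^2=\min\{1,\ \|v_t\|^2-160A\gamma_t+\gamma_t^2\}\ge\|v_t\|^2-6400A\min\{\gamma_t,A\}.$$

By (14), the total loss in $\|v_t\|^2$ is less than $1/4$. By induction $\|v_t\|\ge1/2$ at all times, so the construction is well defined.

Lemma 4 realizes this run by an instance in $\mathbb R^{11}$ with a feasible initial point. Let $x^\circ$ be the feasible point with clock coordinate $1$ and all other coordinates zero. Consider the contributions to $\langle\nabla f(z_t),z_t-x^\circ\rangle$ at the last visit to a point.

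- The clock contributes a nonnegative amount.
- The two rotating components together contribute at least $-40A$, by Lemma 3(i).
- The third component contributes $80A$ if $t\in U$, and zero otherwise.

By Lemma 3(ii) and $A/(25\sqrt m)\ge\beta/36$, every visited point $z$ is therefore of one of two types:

1. $\langle\nabla f(z),z-x^\circ\rangle\ge40A$;
2. $\langle\nabla f(z),z-x^\circ\rangle\ge-40A$ and $\operatorname{dist}(z,\mathcal H)\ge\beta/36$.

If $w$ gives weight at least $1/4$ to points of the second type, then $\mathrm{infeas}\ge\beta/144$. Otherwise $\mathrm{gap}\ge20A\ge20\beta$. Since $\beta=\Theta(\sqrt{\log T/T})$, the proof is complete. ∎

**Proof of Theorem 4.** For (i), take $D=G_f=1$. Put $\gamma=2/\sqrt T$ and $P=\{t:\gamma_t>0\}$. Each $t\ge2$ outside $P$ has $d_{t-1}>\gamma$, so

$$S_T\ge(T-1-|P|)\gamma^2.$$

If $P$ were empty, this would give $S_T\ge3$, whereas (4) would give $S_T\le1$. So $P$ is nonempty.

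By (6), $d_t\le3\gamma$ for $t\in P$. Hence $\mathrm{infeas}\le3\gamma$, and (4) gives

$$\mathrm{gap}\le\frac{1-S_T}{2\gamma|P|}+3\gamma.$$

If $|P|\le T/2$, then $S_T\ge1$ and the first term is nonpositive. Otherwise it is at most $1/(\gamma T)$. In both cases $\mathrm{err}\le7/\sqrt T$.

For (ii), take $f=0$, so that the step-sizes have no effect. Use two interval components with angles $\theta=1/(2\sqrt T)$ and $2\theta$, each started at $(1,0)$. By (3), their states remain in the unit disk and no step is clipped. The component with angle $\vartheta$ has $p_t=(\cos\vartheta)^{t-1}\cos((t-1)\vartheta)$. By (9) with $m=T$ and by (10), every $t\le T$ satisfies

$$\operatorname{dist}(z_t,\mathcal H)\ge\frac{\sqrt7}8\sin\theta\ge\frac1{7\sqrt T}.\qquad∎$$

## References

Altschuler, J. M. and Parrilo, P. A. (2023). Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization. arXiv:2309.16530.

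Atenas, F. and Solodov, M. (2026). Splitting methods for nonconvex optimization in the absence of smoothness and weak convexity. arXiv:2611.35197.

Bauschke, H. H., Bello Cruz, J. Y., Nghia, T. T. A., Phan, H. M. and Wang, X. (2014). The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle. *Journal of Approximation Theory*.

Bian, F. and Zhang, X. (2021). A three-operator splitting algorithm for nonconvex sparsity regularization. *SIAM Journal on Scientific Computing*.

Davis, D. and Yin, W. (2016). Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*. Springer.

Davis, D. and Yin, W. (2017). A three-operator splitting scheme and its optimization applications. *Set-Valued and Variational Analysis*.

Jenatton, R., Huang, J. and Archambeau, C. (2016). Adaptive algorithms for online convex optimization with long-term constraints. *ICML*.

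Liu, Y. and Yin, W. (2019). An envelope for Davis–Yin splitting and strict saddle-point avoidance. *Journal of Optimization Theory and Applications*.

Ma, J. and Chen, Y. (2026). A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418.

Morgan, A. P. and Narendra, K. S. (1977). On the uniform asymptotic stability of certain linear nonautonomous differential equations. *SIAM Journal on Control and Optimization*.

Nemirovski, A., Onn, S. and Rothblum, U. G. (2010). Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*.

Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Polyak, B. T. (1967). A general method of solving extremum problems. *Soviet Mathematics Doklady*.

Sinha, A. and Vaze, R. (2024). Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*.

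Tsai, C.-E., Fatkhullin, I., Zhang, L. and He, N. (2026). Lower bounds for anytime acceleration of gradient descent. arXiv:2607.02053.

Yuan, J. and Lamperski, A. (2018). Online convex optimization for cumulative constraints. *NeurIPS*.

Yurtsever, A., Gu, A. and Sra, S. (2021). Three operator splitting with subgradients, stochastic gradients, and adaptive learning rates. *NeurIPS*. arXiv:2110.03274.

Yurtsever, A., Mangalick, V. and Sra, S. (2021). Three operator splitting with a nonconvex loss function. *ICML*. arXiv:2103.04568.
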